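# Optimal Depth of Well-Conditioned $\mathcal L$-Diffeomorphisms with Applications to Radial Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change of variables formula remains valid for $\mathcal L$-diffeomorphisms, so the localization function of a radial flow may jump. We determine what this freedom is worth when Jacobians have to stay well conditioned. In dimension $n\ge2$, compositions of $2n$ radial flows with piecewise constant localizations approximate every density in total variation, from every base density, although each Jacobian is a multiple of the identity. This depth is optimal. With $2n-1$ planar or radial layers and any fixed bound on their condition numbers, the worst-case error is one, the largest possible value. Without jumps, it is one at every depth.

## 1. Introduction

A normalizing flow sends a random vector $Z$ with known density $p_Z$ through an invertible map $f$ of $\mathbb R^n$. The density of $f(Z)$ is then given by

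$$p_f(f(x))=\frac{p_Z(x)}{|\det J_f(x)|}.\tag{1}$$

Koenen et al. (2021) proved (1) for $\mathcal L$-diffeomorphisms, which are maps that become diffeomorphisms after null sets are removed. Their criteria for planar and radial flows admit activations with kinks and even with jumps. They left open whether non-smooth activations bring an actual gain.

We study this question under a bound on the condition number of the Jacobian, since ill-conditioning is a known source of failure in invertible networks (Behrmann et al., 2021). Earlier universality results trade conditioning against depth. Koehler et al. (2021) need only three affine couplings, but these are ill conditioned and the approximation is in Wasserstein distance. Lee et al. (2021) obtain well-conditioned couplings for padded log-concave targets, and Draxler et al. (2024) use an unbounded number of bi-Lipschitz blocks. Geshkovski and Ruiz-Balet (2026) approximate a map and its density by single-neuron flows, whose number grows with the accuracy.

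For planar and radial flows, the closest lower bounds known to us are those of Kong and Chaudhuri (2020). They give obstructions to exact representation, and depth bounds for planar flows with bounded weights and localized activations. Stacks of radial flows with flexible profiles were examined experimentally by Gerdes and Cheng (2026).

We show that well-conditioned planar and radial flows become universal at depth exactly $2n$, and that jumps are necessary for this. The lower bound covers all activations admitted by Koenen et al., with no restriction on weights or centers other than the conditioning. The matching construction has condition number one.

## 2. Background on Planar and Radial Flows

Throughout, $n\ge2$ and $p_Z$ is an arbitrary Borel probability density on $\mathbb R^n$. We measure errors by

$$\mathrm{TV}(p,p')=1-\int\min(p,p'),\qquad \operatorname{err}(\mathcal F)=\sup_p\,\inf_{f\in\mathcal F}\mathrm{TV}(p,p_f),$$

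where $p$ ranges over all probability densities. A class $\mathcal F$ of flows is *universal* if $\operatorname{err}(\mathcal F)=0$. A *homothety* is a map $x\mapsto\lambda x+t$ with ratio $\lambda>0$, so translations are included.

Planar and radial flows (Tabak and Turner, 2013; Rezende and Mohamed, 2015) and their profiles $\psi$ are given by

$$\begin{aligned}
f_{\mathrm P}(x)&=x+u\,h(r), & r&=w^Tx+b, & \psi(r)&=r+w^Tu\,h(r),\\
f_{\mathrm R}(x)&=x+\beta h(r)(x-x_0), & r&=\|x-x_0\|, & \psi(r)&=r+\beta h(r)r.
\end{aligned}$$

We may assume $w\ne0$, and we call $r$ the *argument* at $x$. A *layer* is such a map for which $\psi$ is a bijection of $\mathbb R$ or $[0,\infty)$, respectively, $h$ is continuously differentiable outside a closed countable set $N$, and $\psi'$ has only countably many zeros. Layers and their compositions are $\mathcal L$-diffeomorphisms and satisfy (1) (Koenen et al., 2021, Lem. 5 and Thms. 4, 6–9).

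A point is *regular* if its argument is not in $N$ and, in the radial case, is not zero. For a composition, we require this at each layer. Almost every point is regular. At a regular point, the Jacobian of a layer has the eigenvalue $\psi'(r)$ and $n-1$ further eigenvalues equal to

$$s=1\quad\text{(planar)},\qquad s=\psi(r)/r\quad\text{(radial)}.$$

On each level set of its argument, the layer is a homothety with ratio $s$.

## 3. Limits of Well-Conditioned Flows

### 3.1. $\kappa$-Conditioned Layers

**Definition 1.** Let $\kappa\ge1$. A layer is *$\kappa$-conditioned* if $\|J_f\|\,\|J_f^{-1}\|\le\kappa$ at all regular points. We write $\mathcal F(k,\kappa)$ for the compositions of at most $k$ such layers.

The condition number bounds the ratios of the moduli of the eigenvalues. Hence a $\kappa$-conditioned layer satisfies

$$\kappa^{-1}s^n\le|\det J_f|\le\kappa s^n.\tag{2}$$

**Examples.**

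1. A *step flow* is a radial layer whose localization $h\ge0$ is piecewise constant with finitely many jumps. Its Jacobian is $sI$, so it is $1$-conditioned.
2. Let $\psi(r)=8r$ on $[1,2)$, $\psi(r)=2r$ on $[2,4)$, and $\psi(r)=4r$ elsewhere. This defines a step flow that reverses the order of two spherical shells.

### 3.2. Flows without Jumps

Bi-Lipschitz constraints are known to limit flows (Cornish et al., 2020). Classical quasiconformal theory gives the analogous statement for condition numbers (see Appendix A for the proof):

**Lemma 2.** *Fix $k$ and $\kappa$. The compositions of at most $k$ continuous $\kappa$-conditioned layers have worst-case error one. So does the class of all diffeomorphisms of $\mathbb R^n$ with condition number at most $\kappa$.*

### 3.3. Lower Bound for $\mathcal L$-Diffeomorphisms

The proof of Lemma 2 fails once layers can cut space into arbitrarily many pieces. Below depth $2n$, a different obstruction takes its place (see Appendix A for the proof):

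**Theorem 3 (Lower bound).** *For every base density $p_Z$, every $\kappa\ge1$, and every $\delta>0$, there is a smooth positive density $p$ such that*

$$\mathrm{TV}(p,p_f)\ge1-\delta\qquad\text{for all } f\in\mathcal F(2n-1,\kappa).$$

The number $2n-1$ arises as $n+(n-1)$. After the first $n$ layers, the volume factor is determined, up to a bounded error, by the initial and current positions. The last $n-1$ layers move entire circles or lines by homotheties. Along these curves, the model density can therefore vary only moderately on most of its mass. Our target takes values of many different magnitudes along every circle and line crossing a cube.

Directions along which the determinant is constant were also used by Kong and Chaudhuri (2020). Draxler et al. (2024) compare density values to rule out universality of volume-preserving flows.

The regularity of $h$ enters our proof only through (1), (2), and the fact that the determinant depends on the argument alone. No further generalization of the change of variables formula that keeps these properties can lower the depth.

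## 4. Step Functions in Radial Flows

### 4.1. Universality at Depth $2n$

One more layer removes the obstruction, already for $\kappa=1$. We can also prescribe which mass is sent where (see Appendix B for the proof):

**Theorem 4 (Construction).** *Let $p_Z$ and $p$ be densities, and let $\pi$ be a probability measure on $\mathbb R^n\times\mathbb R^n$ with these marginals. There are maps $f_1,f_2,\dots$, each a composition of $2n$ step flows, such that $\mathrm{TV}(p,p_{f_j})\to0$ and the law of $(Z,f_j(Z))$ converges weakly to $\pi$.*

*In particular, for every flow $g$ one can achieve $f_j(Z)\to g(Z)$ in probability and $\mathrm{TV}(p_g,p_{f_j})\to0$.*

The first $n-1$ layers cut the base into thin parallel rods and place them in a row. Two layers then resize pieces of these rods and assemble them into new rods. The last $n-1$ layers put the new rods together to form the target.

The mirrored layout follows the idea of rearrangeable networks (Beneš, 1965). Encoding several coordinates at separated scales goes back to Kolmogorov (1957), and Geshkovski and Ruiz-Balet (2026) also line up pieces before changing their volume. Here no direction can be stretched on its own, so pieces must match in shape. We arrange this by averaging over many rod widths, in the manner of Følner (1955).

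### 4.2. Minimal Depth

Theorems 3 and 4 determine the worst-case error at every depth.

**Corollary 5.** *For every $n\ge2$, every base density, and every $\kappa\ge1$,*

$$\operatorname{err}\big(\mathcal F(k,\kappa)\big)=\begin{cases}1,&k\le2n-1,\\0,&k\ge2n.\end{cases}$$

Radial layers cannot be dispensed with. By (2), $k$ planar layers shrink volumes by at most the factor $\kappa^k$, so they put almost no mass on a sufficiently small ball. Table 1 collects the results.

*Table 1. Least universal depth under a fixed bound $\kappa$.*

| Layers | Least depth |
|---|---|
| Planar and radial, continuous | none |
| Planar, jumps allowed | none |
| Planar and radial, jumps allowed | $2n$ |
| Step flows | $2n$ |

## 5. Conclusion

Under a bound on conditioning, $\mathcal L$-diffeomorphisms give a provable gain: they make planar and radial flows universal at a fixed depth, and the least such depth is $2n$.

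This is a statement about expressiveness. Our construction uses many steps and large displacements, and a well-conditioned Jacobian gives no stability across a jump. We have not addressed training, the Kullback–Leibler divergence, or the least depth when $\kappa$ may depend on the target. It also remains open how many steps a given accuracy requires at depth $2n$.

## Appendix A. Limits of Well-Conditioned Flows

**Proof of Lemma 2.** The mean value inequality holds for continuous functions that are differentiable outside a countable set. We apply it to $uh$ in the planar case, where $\|J_f\|\le\kappa$. In the radial case we apply it to $\log\psi$, whose derivative is at most $\kappa/r$ in modulus. Thus a continuous $\kappa$-conditioned layer is a homeomorphism that is locally Lipschitz outside at most one point, and it is quasiconformal (Väisälä, 1971, Thm. 34.6).

Quasiconformality is preserved by composition and inversion. Hence, in both classes, $f^{-1}$ is $K$-quasiconformal with $K=K(n,k,\kappa)$. Such maps of $\mathbb R^n$ are quasisymmetric (Heinonen, 2001, Thm. 11.14): there is a homeomorphism $\omega$ of $[0,\infty)$, depending only on $n$ and $K$, such that

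$$\|f^{-1}(y)-f^{-1}(y')\|\le\omega\Big(\frac{\|y-y'\|}{\|y-y''\|}\Big)\|f^{-1}(y)-f^{-1}(y'')\|\qquad(y\ne y'').$$

Given an integer $m$, choose a ball $B$ of radius $R$ with $\mathbb P(Z\in B)\ge1-1/m$. Let $p$ be uniform on $m$ balls of radius $\tau$ with mutual distances at least one.

If $f(B)$ meets at most one of these balls, then $\int\min(p,p_f)\le2/m$. Otherwise, the displayed inequality shows that the preimage of each ball meets $B$ in a set of diameter at most $2R\,\omega(2\tau)$. For small $\tau$, independent of $f$, these sets have total probability at most $1/m$. Again $\int\min(p,p_f)\le2/m$, and we let $m\to\infty$. ∎

Theorem 3 needs three lemmas. We put $Q=[0,1]^n$ and call an affine function $\alpha(x)=v^Tx+v_0$ *normalized* if $\|v\|^2+v_0^2=1$. Integrals over curves and spheres are taken with respect to length and surface measure.

**Lemma A.1.** *For $F\in\mathcal F(n,\kappa)$ there is a normalized affine function $\alpha$ such that, at every regular point,*

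$$\kappa^{-n}|\alpha(F(x))|^n\le|\alpha(x)|^n\,|\det J_F(x)|\le\kappa^n|\alpha(F(x))|^n.$$

*Proof.* Require $\alpha(x_0)=0$ for each radial layer and $v^Tu=0$ for each planar layer. These are at most $n$ homogeneous linear conditions on $n+1$ coefficients, so a normalized solution exists. Each layer then multiplies the value of $\alpha$ by its ratio $s$. The claim follows by multiplying the inequalities (2). ∎

**Lemma A.2.** *Let $G$ be a composition of $n-1$ layers. Call a circle or line $\Gamma$ rigid if $G^{-1}$ agrees with a homothety on $\Gamma$ and the argument of each layer is the same for all trajectories ending in $\Gamma$. Then every Borel function $\varphi\ge0$ vanishing outside $Q$ satisfies*

$$\int_{\mathbb R^n}\varphi\le(2\sqrt n)^{n-1}\sup_{\Gamma\text{ rigid}}\int_\Gamma\varphi.$$

*Proof.* An *$m$-leaf* is a round $m$-sphere or an affine $m$-plane that has the two properties above for the last $n-m$ layers. Thus $\mathbb R^n$ is an $n$-leaf, and the $1$-leaves are the rigid curves.

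Let $L$ be an $m$-leaf with $m\ge2$, and let $H$ be the homothety by which the inverse of the last $n-m$ layers acts on $L$. Let $r$ be the argument of the preceding layer. This layer maps the level set $\{r=t\}$ onto $\{r=\psi(t)\}$ by a homothety, and $\psi$ is bijective. Therefore every $(m-1)$-sphere or $(m-1)$-plane in $L$ on which $r\circ H$ is constant is an $(m-1)$-leaf.

Suppose that $r\circ H$ is not constant on $L$. If $L$ is flat, its level sets are parallel planes or concentric spheres. If $L$ is a sphere, they are parallel latitude spheres, because a squared distance restricts to an affine function on $L$. If $r\circ H$ is constant on $L$, we choose any family of this kind.

In each case, the slices are the level sets $L_t$ of a linear coordinate or of the intrinsic distance from a point. This function has intrinsic gradient of length one almost everywhere. It varies by at most $2\sqrt n$ on $L\cap Q$, since intrinsic distances are at most twice the Euclidean ones. Apart from at most two single points, the slices are leaves. The coarea formula gives

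$$\int_L\varphi=\int\Big(\int_{L_t}\varphi\Big)dt\le2\sqrt n\,\sup_t\int_{L_t}\varphi.$$

Applying this for $m=n,\dots,2$ proves the lemma. ∎

**Lemma A.3.** *Let $\Phi(y)=y_1+y_2^2+\dots+y_n^n$, and let $g$ be a $1$-periodic step function. Then*

$$\sup_\Gamma\Big|\int_\Gamma g(\Phi/\varepsilon)-\operatorname{length}(\Gamma)\int_0^1g\,\Big|\longrightarrow0\qquad(\varepsilon\to0),$$

*where $\Gamma$ ranges over all circular arcs and segments in $Q$.*

*Proof.* On a line or circle, let $i$ be the largest index for which $y_i$ is not constant. Then $\Phi$ restricts to a polynomial or trigonometric polynomial of degree exactly $i$. In particular, it is not constant.

We may assume that $g$ has mean zero, so that it has a bounded primitive $g^*$. Suppose that $|\int_{\Gamma_j}g(\Phi/\varepsilon_j)|\ge c>0$ along a sequence $\varepsilon_j\to0$. The lengths $l_j$ of the arcs are bounded above, and they are bounded below because $g$ is bounded. Hence the curvatures are bounded. After passing to a subsequence, $l_j\to l$ and the unit-speed parametrizations $\gamma_j$ converge locally in $C^2$ to a parametrization $\gamma$ of a circle or line.

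The function $\Phi\circ\gamma$ has finitely many critical points in $[0,l]$. Remove neighborhoods of these points and of $l$, small enough to contribute less than $c/2$ to each integral. On the remaining intervals and for large $j$, the functions $\phi_j=\Phi\circ\gamma_j$ have $|\phi_j'|$ bounded below and $|\phi_j''|$ bounded above. Integration by parts on these intervals yields

$$\int g(\phi_j/\varepsilon_j)=\varepsilon_j\int\frac{\big(g^*(\phi_j/\varepsilon_j)\big)'}{\phi_j'}=O(\varepsilon_j),$$

which is a contradiction. ∎

**Proof of Theorem 3.** Fix $\eta\in(0,\frac12)$. The letter $C$ denotes constants depending only on $n$.

*The target.* There is $\Lambda\ge1$ such that every normalized affine function $\alpha$ satisfies

$$\mathbb P\big(\Lambda^{-1}\le p_Z(Z)\,|\alpha(Z)|^n\le\Lambda\big)\ge1-\eta.\tag{3}$$

Indeed, $0<p_Z(Z)<\infty$ almost surely and $|\alpha(Z)|\le1+\|Z\|$. Moreover, within a fixed ball, the volume of $\{|\alpha|<t\}$ tends to zero with $t$, uniformly in $\alpha$.

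Put $m=\lceil1/\eta\rceil$ and choose

$$M>\eta^{-2}\Lambda^2\kappa^{2n}\big(1+\sqrt n/\eta\big)^{2n}.\tag{4}$$

For $j=1,\dots,m$, let $g_j$ be $1$-periodic, equal to $M^j$ on one interval of length $M^{-j}$ per period, and zero elsewhere. Since $M>2$, we can choose these intervals disjoint. Define

$$\rho_j=\mathbf 1_Q\,g_j(\Phi/\varepsilon),\qquad\rho=\frac1m\sum_{j=1}^m\rho_j.$$

By Lemma A.3, we can fix $\varepsilon$ so that

$$\Big|\int_\Gamma\rho_j-\operatorname{length}(\Gamma)\Big|\le\eta\tag{5}$$

for all $j$ and all arcs and segments $\Gamma\subseteq Q$. Fubini's theorem gives $\frac12\le\int\rho\le\frac32$. Let $p=\rho/\int\rho$, so that $p\le2\rho$.

*Reduction to a set $S$.* Let $f\in\mathcal F(2n-1,\kappa)$. After adding identity layers, we can write $f=G\circ F$, where $F$ has $n$ layers and $G$ has $n-1$. Take $\alpha$ from Lemma A.1, and define $p_f$ by (1) at the images of regular points. Let $S$ be the Borel set of all $y=f(x)$ such that $x$ is regular, $\rho(y)>0$, and

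$$\Lambda^{-1}\le p_Z(x)|\alpha(x)|^n\le\Lambda,\qquad\eta\le\frac{p_f(y)}{\rho(y)}\le\eta^{-1}.$$

By (3), the points violating the first condition have $p_f$-mass at most $\eta$. Where the second condition fails, $\min(\rho,p_f)\le\eta(\rho+p_f)$. Consequently,

$$\int\min(\rho,p_f)\le\int_S\rho+4\eta.\tag{6}$$

*Estimate on a rigid curve.* For $y\in S$ and $z=G^{-1}(y)$, formula (1) and Lemma A.1 give

$$\frac{\eta}{\Lambda\kappa^n}\le\rho(y)\,|\alpha(z)|^n\,|\det J_G(z)|\le\frac{\Lambda\kappa^n}{\eta}.\tag{7}$$

Let $\Gamma$ be a rigid curve meeting $S$. On $\Gamma$, the factor $|\det J_G(z)|$ is constant, and $\alpha(z)$ is an affine function of $y$ that does not vanish identically.

The modulus of such a function is a constant times a product of distances to at most two points. This is clear on a line. On a circle $|\zeta|=R$, whose plane we identify with $\mathbb C$, it follows by factoring the quadratic in

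$$a_0+a_1\zeta+\bar a_1\bar\zeta=\zeta^{-1}\big(a_1\zeta^2+a_0\zeta+\bar a_1R^2\big).$$

Let $U$ be the union of the balls of radius $\eta$ around these points. On $(\Gamma\cap Q)\setminus U$, the quantity $|\alpha(z)|$ varies by a factor of at most $(1+\sqrt n/\eta)^2$.

Distinct positive values of $\rho$ differ by a factor of at least $M$. By (4) and (7), $\rho$ therefore takes at most one value on $(\Gamma\cap S)\setminus U$. Hence

$$\int_{\Gamma\cap S}\rho\le\frac1m\max_j\int_{\Gamma\cap Q}\rho_j+\int_{\Gamma\cap Q\cap U}\rho.$$

Both domains on the right consist of at most $C$ arcs or segments. Their lengths are at most $C$ and $C\eta$, respectively. By (5), the right-hand side is at most $C\eta$.

Lemma A.2 now yields $\int_S\rho\le C\eta$. Together with (6) and $p\le2\rho$, this gives $\mathrm{TV}(p,p_f)\ge1-C\eta$. Finally, we replace $p$ by a smooth positive density at distance at most $\eta$ and choose $\eta$ small in terms of $\delta$. ∎

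## Appendix B. Step Functions in Radial Flows

### B.1. Dissections

A *rod* is a set $I_1\times\dots\times I_{n-1}\times\mathbb R$ with bounded open intervals $I_k$. We call $I_1$ its *slab*. Its *axis* is the line in direction $e_n$ through the center of its cross-section. A finite family of rods is a *rod system* if any two distinct rods have disjoint intervals at the first index where they differ.

A *dissection* consists of a source and a target rod system, a positive label for each slab of each system, and finitely many pairs $(P_i,P_i')$ of compact axis-parallel boxes with centers $z_i,z_i'$. We require the following.

- **(D1)** The boxes $P_i$ are pairwise disjoint, and each lies in a source rod $R_i$ with its center on the axis. The same holds for the boxes $P_i'$ and target rods $R_i'$.
- **(D2)** $P_i'=H_i(P_i)$ for a homothety $H_i$ with ratio $\lambda_i=\ell_i'/\ell_i$, where $\ell_i,\ell_i'$ are the labels of the slabs of $R_i,R_i'$.
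- **(D3)** The pairs $(R_i,R_i')$ are pairwise distinct.
- **(D4)** Distinct slabs of a system have distinct labels. If $i$ and $j$ have different pairs of slabs, then $\lambda_i\ne\lambda_j$. If they have the same pair of slabs, then for $2\le k\le n-1$ the equation
$$z'_{ik}-z'_{jk}=\lambda_i(z_{ik}-z_{jk})$$
holds only if both sides vanish.

**Lemma B.1.** *Let $\pi$ be as in Theorem 4 and let $\varepsilon>0$. There are a grid of open cubes of side less than $\varepsilon$, a dissection, and weights $m_i>0$ with the following properties. Each $P_i$ lies in a grid cube $X_i$, each $P_i'$ lies in a grid cube $Y_i$, and*

$$\Big\|p_Z-\sum_i\frac{m_i}{|P_i|}\mathbf 1_{P_i}\Big\|_1<\varepsilon,\qquad\Big\|p-\sum_i\frac{m_i}{|P_i'|}\mathbf 1_{P_i'}\Big\|_1<\varepsilon,\tag{8}$$

$$\sum_{X,Y}\Big|\pi(X\times Y)-\sum_{i:\,(X_i,Y_i)=(X,Y)}m_i\Big|<\varepsilon.\tag{9}$$

*Proof.* Let $0<\eta<\min(1,\varepsilon)/6$. Choose the grid so fine that $p_Z$ and $p$ are within $\eta$ in $L^1$ of their cube averages. Select finitely many pairs $(X,Y)$, each with $\pi(X\times Y)>0$ and with total mass at least $1-\eta$. Number them by $t\in\mathbb Z/K\mathbb Z$.

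Put $\theta=(1+\eta)^{1/n}$. Round the averages of $p_Z$ on the selected cubes $X$, and of $p$ on the selected cubes $Y$, up to integer powers of $\theta^n$. Call the results $q_X$ and $q_Y'$. For the pair with number $t$, define $d_t\in\mathbb Z$ by $q_X/q_Y'=\theta^{nd_t}$. Choose an integer $M>\max_t|d_t|/\eta$.

*The rods.* Divide each grid interval of the first coordinate into $MK$ equal parts, indexed by the *classes* $(m,j)\in\{1,\dots,M\}\times\mathbb Z/K\mathbb Z$. Pack the part of class $(m,j)$ with as many disjoint slabs of length $\sigma\theta^m$ as fit. For each slab, pack the grid intervals of the coordinates $2,\dots,n-1$ with intervals of the same length.

Within a bounded part of the grid containing the selected cubes, this defines a rod system. We use it on both sides and label each slab by its length. For small $\sigma$, the rods of each class cover at least the fraction $(1-\eta)/(MK)$ of every selected cube.

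*The matching.* For each cube and class, regard the rod segments in that cube as laid end to end along an interval. Consider a pair $(X,Y)$ with number $t$ and a class $(m,j)$ with $1\le m+d_t\le M$. Reserve a subinterval for class $(m,j)$ in $X$, and one for class $(m+d_t,j+t)$ in $Y$. Give both the mass

$$\frac{(1-\eta)\,\pi(X\times Y)}{MK},$$

measured with the densities $q_X$ and $q_Y'$. The subintervals on each side can be chosen disjoint. Indeed, a given class of a given cube is used at most once for each $t$, and $\pi$ has marginals $p_Z$ and $p$.

The side lengths of the two cross-sections have ratio $\theta^{d_t}$. Since the masses agree, the lengths of the two subintervals have the same ratio. Match the subintervals by the increasing affine map, and cut wherever a rod segment ends on either side. This produces pairs of homothetic boxes, at most one for each pair of rods. The classes of two rods determine $t$, so (D2) and (D3) hold. Let $m_i$ be the common mass of the $i$th pair of boxes.

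*The errors.* Each pair of cubes receives at most the mass $\pi(X\times Y)$, and $\sum_i m_i\ge(1-\eta)^3\ge1-3\eta$. This proves (9). Each step function in (8) is bounded by $1+\eta$ times the corresponding cube averages and has integral at least $1-3\eta$. It is therefore within $5\eta$ of these averages, which proves (8).

Now shrink all boxes about their centers by a common factor slightly below one. Their closures are then disjoint and lie inside the open rods and cubes, so (D1) holds. Regard the source and target labels as independent variables. Condition (D4) fails only on finitely many proper algebraic subsets. We therefore perturb the labels slightly and rescale each $P_i'$ about its center to retain (D2). All other properties persist. ∎

### B.2. Dilations and Slides

We use two operations on a finite list of compact boxes $B_i$. A *dilation* with center $x_0\notin\bigcup_iB_i$ applies $x\mapsto x_0+\mu_i(x-x_0)$ to $B_i$, where $\mu_i>0$. Its argument is $\|x-x_0\|$. A *slide* along $w$ applies $x\mapsto x+t_iw$ to $B_i$. Its argument is $w^Tx$.

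Two boxes are *separated* if the ranges of the argument on them are disjoint. An operation is *valid* if any two boxes with different parameters are separated both before and after it. A dilation is *one-sided* if all $\mu_i>1$ or all $\mu_i<1$. A slide is one-sided if all $t_i>0$ or all $t_i<0$.

**Lemma B.2.** *Every valid one-sided dilation is the restriction of a step flow.*

*Proof.* In the coordinate $\log r$, the dilation is an injective piecewise translation on finitely many compact intervals. Enlarge these slightly to intervals of the form $[a,b)$, keeping injectivity. Let $E$ and $E'$ be the resulting domain and image.

Extend the map by the increasing, length-preserving bijection from $\mathbb R\setminus E$ to $\mathbb R\setminus E'$ that is the translation by $L$ near $-\infty$. It has finitely many pieces, and all its shifts are within $|E|$ of $L$. Choose $|L|>|E|$, with the sign of the numbers $\log\mu_i$.

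We obtain a bijection $\psi$ of $[0,\infty)$ with $\psi(0)=0$ for which $\psi(r)/r-1$ is a step function of constant sign. This function equals $\beta h(r)$ with $\beta=\pm1$ and $h>0$. ∎

Slides are limits of dilations. For a unit vector $w$, take the center $-Rw$ and the ratios $1+t_i/R$. As $R\to\infty$, we have

$$-Rw+\Big(1+\frac{t_i}R\Big)(x+Rw)\to x+t_iw,\qquad\|x+Rw\|-R\to w^Tx,\tag{10}$$

uniformly on bounded sets. Validity consists of finitely many strict inequalities. In a finite sequence of valid one-sided operations, we can therefore replace slides by dilations, keeping both properties and changing the outcome arbitrarily little.

**Lemma B.3.** *For every dissection, there are compositions of $2n$ step flows that act on each $P_i$ as a homothety arbitrarily close to $H_i$.*

*Proof.* We first assume that all $\lambda_i>1$. The construction depends on a parameter $T\to\infty$. Implied constants and the constants $c>0$ depend only on the dissection. We omit the index of a box and mark the quantities of a second box by a tilde.

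*Step 1: placing the rods in a row.* Put $S_k=T^{2(n-k)}$ and $\delta_k=1/(TS_k)$. For a source box with center $z$ and label $\ell$, define

$$a_1=S_1\ell,\qquad a_k=\frac{a_{k-1}}{\delta_k}+S_kz_k\quad(2\le k\le n-1).$$

The number $a_k$ depends only on the first $k$ intervals of the rod. If these are not all the same for two rods, induction on $k$ gives

$$|a_k-\tilde a_k|\ge cS_k\tag{11}$$

for large $T$.

For $k=1,\dots,n-1$, apply the slide with parameters $t=a_k-z_k>0$ along

$$w_1=e_1,\qquad w_k=e_k-\delta_ke_{k-1}\quad(k\ge2).$$

Since $a_{k-1}-\delta_k(a_k-z_k)=O(1/T)$, the center of the box after slide $k$ is

$$(0,\dots,0,a_k,z_{k+1},\dots,z_n)+O(1/T).$$

We check validity. Boxes whose rods share their first $k$ intervals have the same parameter. All other pairs are separated after slide $k$, by (11), because the argument is then $a_k+O(1)$. Before the first slide, they are separated because their slabs are disjoint.

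Before slide $k\ge2$, the argument on a box is $x_k-\delta_ka_{k-1}+o(1)$, where $x_k$ is the original coordinate. If the rods first differ at index $k$, the boxes are separated because the intervals $I_k,\tilde I_k$ are disjoint. If the rods differ earlier, the boxes are separated because

$$\delta_k|a_{k-1}-\tilde a_{k-1}|\ge c\,\delta_kS_{k-1}=cT.$$

Thus all slides are valid, with gaps bounded below independently of $T$.

Write $a=a_{n-1}$. There are exponents $\nu_1>\dots>\nu_{n-1}=2$, depending only on $n$, such that

$$a=\ell\,T^{\nu_1}+\sum_{k=2}^{n-1}z_kT^{\nu_k}.\tag{12}$$

The box is now centered at $ae_{n-1}+z_ne_n+o(1)$. The same construction for the target system defines numbers $a'$ and slides that would move the center of $P'$ to $a'e_{n-1}+z_n'e_n+o(1)$.

*Step 2: the two middle layers.* Put $A=T^{\nu_1}$ and $D=AT$. For each pair of boxes, define

$$\lambda=\frac{a'}a,\qquad\mu'=\frac{1+\lambda}2+\frac{\lambda z_n-z_n'}{2D},\qquad\mu=\frac\lambda{\mu'}.$$

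Apply the dilation with center $-De_n$ and ratios $\mu$, followed by the one with center $De_n$ and ratios $\mu'$. Their composition has ratio $\lambda$. It sends $ae_{n-1}+z_ne_n$ to $a'e_{n-1}+z_n'e_n$, because

$$D-2D\mu'+\lambda(z_n+D)=z_n'.$$

By (12), $\lambda\to\lambda_i$. Hence each source box arrives within $o(1)$ of the position of its target box after the target slides. Both dilations are one-sided, since

$$\mu\to\frac{2\lambda_i}{1+\lambda_i}>1,\qquad\mu'\to\frac{1+\lambda_i}2>1.$$

We show that any two boxes are separated before and after each dilation. Before the first, the argument on a box is $\sqrt{a^2+D^2}+O(1)$. For different rods, (11) gives

$$\Big|\sqrt{a^2+D^2}-\sqrt{\tilde a^2+D^2}\Big|\ge c\,T^2\frac AD=cT.$$

Boxes in the same rod have been translated together and have disjoint $x_n$-ranges by (D1). The gradient of the argument on their convex hull is $e_n+O(1/T)$, so they are separated too. The same reasoning for the target rods gives separation after the second dilation.

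Between the dilations, the distances of a box from the two centers are

$$\frac{2\lambda}{1+\lambda}\sqrt{a^2+D^2}+O(1)\qquad\text{and}\qquad\frac2{1+\lambda}\sqrt{a'^2+D^2}+O(1).\tag{13}$$

For two different boxes, put $\Delta=|a-\tilde a|+|a'-\tilde a'|$. By (D3) and (11), $\Delta\ge cT^2$. We claim that

$$|\lambda-\tilde\lambda|\ge c\,\Delta/A.\tag{14}$$

If the pairs of slabs differ, then $\lambda-\tilde\lambda$ has a nonzero limit by (D4), while $\Delta=O(A)$. Otherwise, let $k\in\{2,\dots,n-1\}$ be the first index with $(z_k,z_k')\ne(\tilde z_k,\tilde z_k')$, which exists by (D3). Then $\Delta=O(T^{\nu_k})$ and

$$\lambda-\tilde\lambda=\frac{(a'-\tilde a')-\tilde\lambda(a-\tilde a)}a=\frac{T^{\nu_k}}a\Big(z_k'-\tilde z_k'-\lambda_i(z_k-\tilde z_k)+o(1)\Big).$$

The bracket has a nonzero limit by (D4), which proves (14).

Both functions of $\lambda$ in (13) have derivatives bounded away from zero on the relevant compact range. The square roots are at least $D$ and are $1$-Lipschitz in $a$ and $a'$. By (14), each distance in (13) therefore differs between the two boxes by at least

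$$c\,\frac DA\,\Delta-O(\Delta)-O(1)=(cT-O(1))\,\Delta,$$

which tends to infinity. Both dilations are valid.

*Step 3: assembling the target.* Apply the inverses of the $n-1$ target slides in reverse order. They are one-sided. They are also valid, since their gaps are bounded below and the boxes deviate from the target boxes by $o(1)$. Translations do not increase this deviation. The resulting $2n$ operations act on $P_i$ as a homothety that converges to $H_i$. Fixing a large $T$ and using (10) and Lemma B.2 proves the claim when all $\lambda_i>1$.

*Step 4: arbitrary ratios.* Choose $0<\lambda_0<\min(1,\min_i\lambda_i)$. Multiplying the source boxes, rods, and labels by $\lambda_0$ gives a dissection whose ratios exceed one. Take its operations $g_1,\dots,g_{2n}$, and replace all slides except $g_{2n}$ by dilations. Then $g_1$ has center $-Re_1$ and ratios $1+t_i/R$, where $R$ can be arbitrarily large, and $g_{2n}$ is a slide along $e_1$.

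It remains to absorb the initial map $x\mapsto\lambda_0x$. This map equals $\tau\circ H$, where $H$ is the homothety with center $-(R/\lambda_0)e_1$ and ratio $\lambda_0$, and $\tau$ is the translation by $(1/\lambda_0-1)Re_1$. On the boxes, we have

$$g_{2n}\cdots g_1\tau H=(g_{2n}\tau)\,(\tau^{-1}g_{2n-1}\tau)\cdots(\tau^{-1}g_2\tau)\,(\tau^{-1}g_1\tau H).$$

Conjugation by $\tau$ only moves the centers. The maps $\tau^{-1}g_1\tau$ and $H$ have the same center, so they combine to one valid dilation. Its ratios $\lambda_0(1+t_i/R)$ are less than one for large $R$. Likewise, $g_{2n}\tau$ is a valid slide along $e_1$ with positive parameters for large $R$. We replace this last slide using (10) and apply Lemma B.2 to all $2n$ dilations. ∎

**Proof of Theorem 4.** Given $\varepsilon>0$, take the dissection of Lemma B.1. Denote the two step functions in (8) by $q$ and $q'$. The homotheties $H_i$ together push $q$ forward to $q'$. By Lemma B.3, there is a composition $f$ of $2n$ step flows with $f(P_i)\subset Y_i$ whose pushforward $f_\#q$ satisfies $\|f_\#q-q'\|_1<\varepsilon$. Pushforwards do not increase $L^1$ distances, so

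$$\|p_f-p\|_1\le\|p_Z-q\|_1+\|f_\#q-q'\|_1+\|q'-p\|_1<3\varepsilon.$$

By (8) and (9), the masses that $\pi$ and the law of $(Z,f(Z))$ assign to the cells $X\times Y$ differ by less than $2\varepsilon$ in total. The diameters of the cells tend to zero with $\varepsilon$. This proves weak convergence.

For the last assertion, let $\pi$ be the law of $(Z,g(Z))$. For every continuous map $\tilde g$, weak convergence gives

$$\mathbb E\min\big(1,\|f_j(Z)-\tilde g(Z)\|\big)\to\mathbb E\min\big(1,\|g(Z)-\tilde g(Z)\|\big).$$

By Lusin's theorem, the right-hand side can be made arbitrarily small. The triangle inequality then shows that $f_j(Z)\to g(Z)$ in probability. ∎
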